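# Stochastic Rounding and Global Minima: The Right Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with low-precision weights are often trained by SGD with stochastic rounding (SR). Li et al. showed that the stationary distribution of SR approaches a fixed, spread-out limit as the learning rate vanishes. We ask which minimum this limit favors. For additive, identically distributed gradient noise, exactly one noise law, up to scale, makes it favor the global minimum of every loss: the sum of two independent logistic variables. Under every other law, including the Gaussian, SR can prefer an arbitrarily bad local minimum however fine the grid. At each positive learning rate, we find the unique noise law that gives an SR step detailed balance at a prescribed temperature. It is explicit, and it interpolates between the logistic sum and the Gaussian. Used as a dither with large batches, it reduces the stationary excess loss on non-convex problems to the square of the grid step, which is the optimal order.

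## 1 Introduction

Storing weights in few bits saves memory and energy, and the savings are largest when training keeps no high-precision copy. The standard method in that setting is stochastic rounding [2], which follows each gradient step with an unbiased random rounding onto a grid of step Δ.

Li et al. [1] studied SR as a Markov chain. They proved that shrinking the learning rate does not make its stationary distribution concentrate, and they proposed large batches as a remedy. A finer grid is another obvious remedy. But concentration helps only if it happens in the right place. For full-precision SGD, isotropic Gaussian noise selects the global minimum. Which noise, if any, does this for SR?

**Contributions.** We first construct the unique noise law under which SR satisfies detailed balance on linear losses, for any learning rate, grid and temperature (Theorem 1). As the learning rate vanishes, this law becomes a sum of two logistic variables. No other law makes the limiting chain of [1] reliably select global minima, either on fine grids or with binary weights (Theorems 2 and 3). Gaussian noise fails at every ratio of learning rate to grid step (Theorem 4), and enlarging the batch can move SR from the right minimum to a wrong one (Theorem 5). Finally, injecting the new noise gives a stationary error of O(Δ²) above the *global* minimum of a non-convex finite-sum loss (Theorem 6).

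## 2 Background and Related Work

Li et al. [1] bound the error floor of SR by O(Δ) for convex losses. Floors of order Δ² are known for strongly convex losses with exact gradients [3], and Kim and Park [4] give matching lower bounds and hitting times for quadratics. These results do not address the choice among local minima.

The closest algorithmic work is by Zhang, Wilson and De Sa [5]. They observe that rounding inflates the variance of Langevin dynamics, and they redesign the quantizer to match two moments. Their analysis covers strongly log-concave targets. Later work treats non-log-concave targets by comparison with a diffusion [6] and studies other lattice discretizations [7]. We keep the quantizer, solve exactly for the noise, and let the temperature fall to order Δ².

The closest analysis is by Azizian et al. [9], who apply Freidlin–Wentzell theory [8] to full-precision SGD. They show that its long-run distribution follows an effective energy, which is proportional to the loss for isotropic Gaussian noise but differs from it in general (see also [10]). Our two technical lemmas belong to this theory. We prove them because we need a lattice version that remains valid at very low temperatures.

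Several ingredients have precedents. The rates $u/(e^u-1)$ that arise from our logistic sum are those of the Scharfetter–Gummel scheme [11]. Gradient-based balance conditions and discrete Gaussians appear in discrete samplers [12, 13]. Using noise to obtain detailed balance from a fixed decision rule goes back to [14], and logistic noise serves this purpose in minibatch acceptance tests [15]. Our counterexamples use the unequal slopes familiar from ratchets [16]. To our knowledge, the noise law of Theorem 1 and its role in SR are new.

## 3 Training with Stochastic Rounding

**The chain.** Let $Q$ round each coordinate independently to an integer, with $P(Q(y)=n)=\Lambda(y-n)$, where $\Lambda(y)=(1-|y|)_+$. With learning rate $\alpha$ and stochastic gradient $g^t$, SR on $\Delta\mathbb Z^d$ is

$$w^{t+1}=w^t+\Delta\,Q(-\kappa g^t),\qquad \kappa=\alpha/\Delta .$$

It has the same stationary distributions as the continuous-time chain that jumps from $x$ to $x+\Delta n$, $n\ne0$, at rate

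$$q(x,n)=\kappa^{-1}P(Q(-\kappa g)=n).$$

As $\kappa\to0$, only nearest-neighbor moves survive, with rates

$$q(x,\pm e_k)=E(\mp g_k)_+ .$$

Up to a time change, this is the limiting chain of [1, Theorem 5]. We call it the case $\kappa=0$. In every case, $\sum_n n\,q(x,n)=-Eg$.

**Losses.** A function $F:\mathbb R^d\to\mathbb R$ is *admissible* if it has a bounded Lipschitz gradient and finitely many critical points, and if $F\to\infty$ and $\liminf|\nabla F|>0$ as $|x|\to\infty$.

**Noise.** Until Section 6, $g=\nabla F(x)+(\xi_1,\dots,\xi_d)$, where the $\xi_k$ are independent copies of a non-constant, integrable, mean-zero variable $\xi$. The noise is thus the same at every point and in every coordinate. For $\kappa=0$, independence plays no role.

Fix $\kappa$ and write $\pi_\Delta$ for the stationary distribution. We call $\xi$

- *faithful* if, in every dimension and for every admissible $F$, we have $E_{\pi_\Delta}F\to\min F$ as $\Delta\to0$;
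- *misleading* if, in every dimension and for every $M$, some admissible $F$ has $\pi_\Delta(F\ge\min F+M)\to1$.

Both definitions require that $\pi_\Delta$ exist and be unique for small Δ.

**Notation.** $L_1,L_2$ are independent logistic variables with distribution function $S(t)=1/(1+e^{-t})$. We write $z_\pm=\max(\pm z,0)$. The positive constants $c,C$ may change from line to line. All proofs are in the appendices.

## 4 The Noise That Balances Stochastic Rounding

Suppose the loss has slope $u$. Detailed balance for the Gibbs weights $e^{-F/T}$ requires a jump of $n$ grid steps to be $e^{-\Delta nu/T}$ times as likely as the opposite jump. With $v=\kappa u$, $\eta=\kappa\xi$ and $b=\Delta^2/(\alpha T)$, this reads

$$P(Q(-v-\eta)=n)=e^{-bvn}\,P(Q(-v-\eta)=-n)\qquad\text{for all }v\in\mathbb R,\ n\in\mathbb Z.\tag{1}$$

A single noise law must satisfy these equations for all slopes and all jump sizes at once.

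**Theorem 1.** *For each $b>0$, exactly one mean-zero law satisfies (1). It is the law of $\eta_b=\zeta_1+\zeta_2$, where $\zeta_1,\zeta_2$ are independent with distribution function*

$$H(x)=\frac{\sum_{j\ge0}e^{-b(x-j-1/2)^2/2}}{\sum_{j\in\mathbb Z}e^{-b(x-j-1/2)^2/2}} .$$

*Moreover, $\sqrt{b/2}\,\eta_b\Rightarrow N(0,1)$ as $b\to0$, and $b\,\eta_b\Rightarrow L_1+L_2$ as $b\to\infty$.*

Two copies appear because the rounding kernel Λ is the convolution of two uniform densities. Each $\zeta_i$ combines with one of them to give a Gaussian density times a periodic factor, and the periodic factors cancel in (1).

The limit $b\to0$ is that of full precision. There $\Delta\eta_b$ becomes the usual Langevin noise, of variance $2\alpha T$. The limit $b\to\infty$ is that of a vanishing learning rate. There $\xi=\eta_b/\kappa$ converges in law to $(T/\Delta)(L_1+L_2)$.

## 5 What About Other Noise?

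Detailed balance might seem stronger than optimization needs. To see why it matters, take one weight and $\kappa=0$. The chain is then a birth–death process, and multiplying ratios of rates suggests

$$\pi_\Delta\approx e^{-V/\Delta},\qquad V'=\ell(F'),\qquad \ell(u)=\log\frac{E(u+\xi)_+}{E(u+\xi)_-}.$$

SR therefore minimizes a function whose slopes are a distorted version of the true slopes. If $\ell$ is nonlinear, it can misjudge the relative depths of two wells.

### 5.1 Toy Problem

Consider two piecewise linear wells separated by a ridge. The first lies 9 below the ridge, and its inner wall has slope 3. The second lies 10 below the ridge, and its inner wall has slope 1. For noise $N(0,\sigma^2)$, their depths as measured by $V$ are $3\ell(3)$ and $10\ell(1)$.

| | Steep well | Gentle well |
|---|---|---|
| Depth in $F$ | 9 | **10** |
| Depth in $V$, $\sigma=3$ | 7.7 | **8.4** |
| Depth in $V$, $\sigma=1$ | **26.9** | 25.7 |

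Going from $\sigma=3$ to $\sigma=1$ corresponds to a ninefold increase in batch size. It moves SR to the worse well.

### 5.2 Asymptotic Analysis

**Theorem 2.** *Let $\kappa=0$. If $\xi$ has the law of $(L_1+L_2)/\beta$ for some $\beta>0$, it is faithful. Otherwise it is misleading.*

The bad losses in the proof have gradient and smoothness bounds that do not depend on $M$.

The same law is singled out on the coarsest grid. For clipped weights in $\{-1,1\}^d$ and $\kappa=0$, coordinate $k$ flips at rate $E(x_kg_k)_+$. Every function on the cube has a unique extension that is affine in each coordinate, and we take gradients of this extension.

**Theorem 3.** *For binary weights and $\xi=(L_1+L_2)/\beta$, the stationary distribution is exactly proportional to $e^{-\beta F/2}$, for every $F$. For any noise law outside this family and any $M,\varepsilon>0$, there are $d$ and $F$ such that every stationary distribution gives mass at least $1-\varepsilon$ to $\{F\ge\min F+M\}$.*

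Positive learning rates do not rescue the familiar noise models.

**Theorem 4.** *Let $\kappa>0$. For every $b>0$, the noise $\eta_b/\kappa$ is faithful. Every Gaussian noise is misleading, and so is every bounded noise whose support has no gap of length $2/\kappa$ or more.*

### 5.3 Big Batches

Model a batch of size $B$ by noise $N(0,\sigma^2)$ with $\sigma^2\propto1/B$. As $\sigma\to0$, we have $2\sigma^2\ell(u)\to u|u|$. Large batches therefore drive SR toward the minimizer of

$$R(x)=\int_0^xF'(y)\,|F'(y)|\,dy,$$

which rewards steep walls as well as depth.

**Theorem 5.** *Let $d=1$, $\kappa=0$ and $\xi\sim N(0,\sigma^2)$. Let $F$ be admissible, with a unique global minimizer $x^\star$ near which $F$ is $C^2$ and $F''>0$. Suppose $x^\star$ is not a global minimizer of $R$. Such losses exist, and for each of them there are $c,\sigma_0,\Delta_0>0$ such that:*

*(a) for every sufficiently large fixed $\sigma$, $E_{\pi_\Delta}F\to\min F$ as $\Delta\to0$;*

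*(b) for all $\sigma\le\sigma_0$ and $\Delta\le\Delta_0$, $E_{\pi_\Delta}F-\min F\ge c$;*

*(c) for all $\sigma>0$ and $\Delta\le\Delta_0$, $E_{\pi_\Delta}F-\min F\ge c\Delta$.*

On such a loss, no choice of batch size improves on a floor linear in Δ.

## 6 A Way Forward: Dithered Rounding

We cannot choose the law of minibatch noise, but we can make it small and add noise of our own. Let $F=\frac1m\sum_i f_i$ be admissible, with $|\nabla f_i|\le G$. Let $g_B$ be the average of $B$ independently sampled gradients. Its noise may depend on the weights and be correlated across coordinates. *Dithered SR* at temperature $T$ is

$$w^{t+1}=w^t+\Delta\,Q\big(-\kappa g_B(w^t)-\eta^t\big),$$

where the coordinates of $\eta^t$ are fresh independent copies of $\eta_b$, with $b=\Delta^2/(\alpha T)$. Only the quantized weights persist between iterations, and the loss is never evaluated.

**Theorem 6.** *(a) Consider any sequence of parameters with*

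$$0<\alpha\le\Delta\to0,\qquad T\le\Delta,\qquad \Delta^2/T\to0,\qquad BT^2/\Delta^2\to\infty .$$

*Dithered SR eventually has a unique stationary distribution $\pi$. Uniformly on bounded sets,*

$$T\log\pi(x)=-(F(x)-\min F)+o(1).$$

*(b) Suppose also that $F$ is $C^2$ with positive definite Hessian at its global minimizers. There is a constant $A$ such that, whenever $0<\alpha\le\Delta\le1/A$, $A\Delta^2\le T\le\Delta$ and $B\ge A\Delta^2/T^2$, there is a unique stationary distribution, and*

$$E_\pi F-\min F\le AT.$$

Taking $T=A\Delta^2$ gives excess loss $O(\Delta^2)$, uniformly over $\alpha\le\Delta$. This order is optimal, since a grid that misses the minimizers by a constant fraction of Δ has no point of smaller-order excess loss.

## 7 Conclusion

Stochastic rounding has its own counterpart of Gaussian noise. At vanishing learning rates this counterpart is a sum of two logistic variables, and no other law reliably selects global minima. With this noise, SR has a temperature that can be lowered until the resolution of the grid is the only source of error.

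Our results concern stationary distributions. Reaching them can take exponentially long, as for other annealing methods, and the constants depend on the loss and the dimension. For $\kappa>0$, we prove uniqueness among laws satisfying (1), and we do not classify all faithful laws. We have not tested the dither on neural networks.

# Appendices

## A Proof of Theorem 1

**Existence.** Put

$$Z(x)=\sum_{j\in\mathbb Z}e^{-b(x-j)^2/2},\qquad \rho(x)=e^{-bx^2/2}/Z(x).$$

The function $Z$ is even and 1-periodic. Let $D_x$ be the discrete Gaussian with $P(D_x=j)=\rho(x-j)$. Then $H(x)=P(D_{x-1/2}\ge0)$. The derivative of this probability is $b\operatorname{Cov}(D,1_{D\ge0})>0$, and its limits are 0 and 1. So $H$ is a distribution function with full support.

Telescoping gives $H(x+\frac12)-H(x-\frac12)=\rho(x)$. Thus $\zeta_i+U_i$ has density $\rho$ when $U_i$ is independent and uniform on $[-\frac12,\frac12]$. In particular, $\zeta_i$ has mean zero and all exponential moments.

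For any $\eta$, set $r(x)=E\Lambda(x+\eta)$, so that $P(Q(-v-\eta)=n)=r(v+n)$. Since Λ is the density of $U_1+U_2$, the function $r$ is the density of $-(\eta+U_1+U_2)$. For $\eta=\eta_b$, this gives $r=\rho*\rho$, that is,

$$r(x)=e^{-bx^2/4}\,\omega(x),\qquad \omega(x)=\int\frac{e^{-by^2}\,dy}{Z(x/2+y)\,Z(x/2-y)}.\tag{2}$$

The function $\omega$ is 2-periodic, so $\omega(v+n)=\omega(v-n)$. Hence $r(v+n)=e^{-bvn}r(v-n)$, which is (1).

**Uniqueness.** Let a mean-zero $\eta$ satisfy (1). The case $n=1$ says that $\omega(x):=e^{bx^2/4}r(x)$ is 2-periodic. Total probability and unbiasedness give $\sum_nr(v+n)=1$ and $\sum_n(v+n)r(v+n)=0$. With $\vartheta(v)=\sum_je^{-b(v+2j)^2/4}$, these equations become

$$\omega(v)\vartheta(v)+\omega(v+1)\vartheta(v+1)=1,\qquad \omega(v)\vartheta'(v)+\omega(v+1)\vartheta'(v+1)=0 .$$

The determinant of this system is analytic in $v$. If it vanished identically, $\vartheta(v+1)/\vartheta(v)$ would be constant, and equal to 1 by positivity and 2-periodicity. But $\vartheta$ is not 1-periodic, since

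$$\int_0^2\vartheta(v)e^{i\pi v}dv=\int_{\mathbb R}e^{-bv^2/4+i\pi v}dv\ne0 .$$

So the system determines $r$ off a discrete set, and everywhere by continuity. The characteristic function of $U_1+U_2$ has isolated zeros, so $r$ determines the law of $\eta$.

**Limits.** As $b\to0$, Poisson summation gives $Z=\sqrt{2\pi/b}\,(1+o(1))$ uniformly. Hence $\sqrt b(\zeta_i+U_i)\Rightarrow N(0,1)$, while $\sqrt b\,U_i\to0$. As $b\to\infty$, the terms $j=0,-1$ dominate $H(t/b)$, and their ratio is $e^t$. Hence $H(t/b)\to S(t)$. ∎

## B A Lemma on Stationary Distributions

Consider a sequence of chains on $\Delta\mathbb Z^d$ with rates $q$, and numbers $0<T\le\Delta\to0$. Let $V$ be admissible, with $\min V=0$. Define

$$q^\dagger(x,n)=q(x,n)\,e^{(V(x+\Delta n)-V(x))/T},\qquad q^*(x,n)=q^\dagger(x+\Delta n,-n).$$

Sums over $n$ exclude $n=0$.

**Lemma 1.** *Suppose that, uniformly in $x$:*

- *(A1) $q(x,\pm e_k)\ge e^{-C\Delta/T}$.*
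- *(A2) $\sum_n|n|^2(q+q^*)\le C$, and $T\log\sum_{|\Delta n|\ge\varepsilon}q\to-\infty$ for each $\varepsilon>0$.*
- *(A3) $\sum_n(q^\dagger-q)\to0$ and $\sum_n(q^*-q)\to0$.*
- *(A4) For each neighborhood $U$ of the critical points there is $c>0$ such that, eventually, $\nabla V\cdot\sum_n nq\le-c$ and $\nabla V\cdot\sum_n nq^*\le-c$ outside $U$.*

*Then there is eventually a unique stationary distribution $\pi$, and $T\log\pi+V\to0$ uniformly on bounded sets. For each $\varepsilon>0$, eventually $E_\pi[V1_{V>\varepsilon}]\le e^{-c_\varepsilon/T}$.*

**Proof.** Write $\mathcal L\phi(x)=\sum_nq(x,n)(\phi(x+\Delta n)-\phi(x))$, and define $\mathcal L^*$ in the same way from $q^*$. We show that every subsequential limit of $T\log\pi+V$ obeys a maximum and a minimum principle, which together force it to be constant.

*Step 1: drift.* Fix $\theta\in(0,1)$ and a bounded neighborhood $U$ of the critical points. Let $\phi_\theta=e^{\theta V/T}$ and $s=(V(x+\Delta n)-V(x))/T$. Then

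$$\frac{\mathcal L\phi_\theta}{\phi_\theta}=\theta\sum_n(q^\dagger-q)-\sum_nq\,\chi(s),\qquad \chi(s)=\theta e^s+1-\theta-e^{\theta s}\ge c_\theta\min(s^2,1).$$

Put $z=Ts/\Delta=n\cdot\nabla V+O(\Delta|n|^2)$, so that $|z|\le|s|$ and $|z|\le C|n|$. Outside $U$, (A4), Cauchy–Schwarz and (A2) give

$$c\le\Big(\sum q|z|\Big)^2\le\Big(\sum q\min(z^2,1)\Big)\Big(\sum q\max(z^2,1)\Big)\le C\sum q\min(s^2,1).$$

By (A3), eventually

$$\mathcal L\phi_\theta\le-c\phi_\theta\ \text{ off }U,\qquad \mathcal L\phi_\theta\le\phi_\theta\ \text{ on }U.\tag{3}$$

The chain is irreducible and has bounded total rates, so Foster's criterion gives a unique $\pi$.

Apply $E_\pi\mathcal L\phi=0$ to $\phi=\min(\phi_\theta,N)$. Where $\phi=N$ we have $\mathcal L\phi\le0$, and elsewhere $\mathcal L\phi\le\mathcal L\phi_\theta$. Letting $N\to\infty$ gives

$$\sum_x\pi\phi_\theta\le C\sum_{x\in U}\pi\phi_\theta.\tag{4}$$

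*Step 2: compactness.* For neighbors $x,y$, stationarity and (A1) give $C\pi(y)\ge e^{-C\Delta/T}\pi(x)$. So the functions $W_\Delta=T\log\pi+V$ are uniformly Lipschitz, and we extend them as such to $\mathbb R^d$.

By (4), a fixed compact set carries at least half the mass. It contains $O(\Delta^{-d})$ grid points, so the maximum of $T\log\pi$ on it tends to 0. Along a subsequence, $W_\Delta$ therefore converges locally uniformly to some $W$ with $\max(W-V)=0$.

In Steps 3 and 4, Ω is a connected component of $\{V<h\}$, and Σ is its nonempty set of critical points.

*Step 3: $W\le\max_\Sigma W$ on Ω.* Fix $y\in\Omega$ and $h'\in(V(y),h)$. The set $\Omega'=\Omega\cap\{V<h'\}$ lies at some distance $\varepsilon>0$ from the complement of Ω. Let $\phi=\phi_\theta$ on $\Omega'$ and $\phi=e^{\theta h'/T}$ elsewhere.

Outside $\Omega'$, $\phi$ is maximal, so $\mathcal L\phi\le0$. Since $\phi\le\phi_\theta$ on Ω, (A2) gives on $\Omega'$

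$$\mathcal L\phi\le\mathcal L\phi_\theta+e^{\theta h'/T}\sum_{|\Delta n|\ge\varepsilon}q=\mathcal L\phi_\theta+o(1).$$

Now $E_\pi\mathcal L\phi=0$, (3) and $\phi_\theta\ge1$ imply $\sum_{\Omega'}\pi\phi_\theta\le C\sum_{\Omega'\cap U}\pi\phi_\theta$. Taking $T\log$ and passing to the limit,

$$W(y)-(1-\theta)V(y)\le\sup_{\Omega'\cap U}W .$$

Shrink $U$ to the critical set and let $\theta\to1$.

*Step 4: $W\ge\min_\Sigma W$ on Ω.* The stationarity equation at $x$ reads

$$\sum_nq(x,n)=\sum_nq^*(x,n)\,e^{(W_\Delta(x+\Delta n)-W_\Delta(x))/T}.$$

Using $e^s\ge1+s$ and (A3), we get $\mathcal L^*W_\Delta\le o(\Delta)$.

Suppose $W(y)<\min_\Sigma W$ for some $y\in\Omega$. Choose a positive function Γ with $\Gamma'>0$ and $\Gamma',\Gamma''$ bounded. Take $\Gamma(V(y))$ so small and $\Gamma(h)$ so large that $W+\Gamma(V)$ is smaller at $y$ than anywhere on $\Sigma\cup\partial\Omega$. Let $x_\Delta$ minimize $W_\Delta+\Gamma(V)$ over the grid points of $\overline\Omega$. Along a subsequence, $x_\Delta$ tends to a point of $\Omega\setminus\Sigma$.

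Jumps from $x_\Delta$ shorter than some fixed $\varepsilon$ stay in Ω and cannot decrease $W_\Delta+\Gamma(V)$. The Lipschitz bound and (A2) control the longer jumps, giving

$$\mathcal L^*\big(W_\Delta+\Gamma(V)\big)(x_\Delta)\ge-C\Delta\sum_{|\Delta n|\ge\varepsilon}|n|\,q^*\ge-C\Delta^2/\varepsilon .$$

But Taylor's formula and (A4) give $\mathcal L^*\Gamma(V)(x_\Delta)\le-c\Delta$. This contradicts $\mathcal L^*W_\Delta\le o(\Delta)$.

*Step 5: $W=0$.* Let $0=h_1<\dots<h_J$ be the critical values, and set $h_{J+1}=\infty$. We show by induction that $W$ is constant on each component of $\{V<h\}$. This is vacuous for $h\le h_1$.

Assume it for $h_j$. Take a finite $h\in(h_j,h_{j+1}]$ and a component Ω of $\{V<h\}$. For $h_j<h'<h$, gradient flow retracts Ω onto the compact set $\Omega\cap\{V\le h'\}$, so this set is connected. The nested intersection $\Omega_0=\Omega\cap\{V\le h_j\}$ is therefore connected.

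Each non-critical point of $\Omega_0$ is the endpoint of a short descending segment, so it lies in the closure of a component of $\{V<h_j\}$. Thus the continuous function $W$ takes only countably many values on $\Omega_0$, and so it is constant there. Since $\Sigma\subset\Omega_0$, Steps 3 and 4 make $W$ constant on Ω.

Any two points share a component for large $h$. So $W$ is constant, and $\max(W-V)=0$ gives $W=0$. This holds for every subsequential limit, which proves the convergence.

Finally, (4) with $\theta=\frac12$ gives $E_\pi e^{V/2T}\le e^{o(1/T)}$. For $2T\le\varepsilon$ we have $V1_{V>\varepsilon}\le\varepsilon e^{(V-\varepsilon)/2T}$, and the last claim follows. ∎

## C Proofs of Theorems 2 and 4

Fix $\kappa\ge0$. If $\kappa>0$, assume that $\xi$ has all exponential moments and that its support has no gap of length $2/\kappa$ or more. All the laws in Theorem 4 qualify.

Write $a(u,n)$ for the rate of the jump $n$ when the true gradient is $u$. Let $I$ be the open interval of real $u$ for which $u+\xi$ takes both signs with positive probability. It contains 0.

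Take $d=1$ and $u\in I$. If $\kappa=0$, the jumps $\pm1$ have positive rates. If $\kappa>0$, the support of $-\kappa(u+\xi)$ meets each of $(-2,0)$, $(-1,1)$ and $(0,2)$, so the jumps $-1,0,1$ all have positive probability. Define

$$\Psi(u,\lambda)=\sum_na(u,n)\frac{e^{\lambda n}-1}{\lambda},\qquad \Psi(u,0)=-u .$$

This function is locally Lipschitz in $u$. In $\lambda$ it increases from $-\infty$ to $\infty$, with derivative locally bounded away from zero. Its unique root $\ell(u)$ is therefore locally Lipschitz and has the sign of $u$. For $\kappa=0$, it is the function $\ell$ of Section 5.

**Lemma 2.** *If $\ell(u)=\beta u$ on $I$, then $I=\mathbb R$ and $\xi$ is faithful. Otherwise $\xi$ is misleading.*

**Proof.** Suppose $\ell(u)=\beta u$, and let $u$ be a finite endpoint of $I$. By continuity, $\sum_na(u,n)(e^{\beta un}-1)=0$. But at this endpoint every jump has sign opposite to $u\neq0$, so the sum is negative. Hence $I=\mathbb R$.

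We next show that Lemma 1 applies, with $T=\Delta$ and $V$ normalized to have minimum 0, in two situations:

1. $\ell(u)=\beta u$, $F$ is admissible, and $V=\beta F$.
2. $F=\sum_kF_k(x_k)$, each $F_k$ is admissible with slopes in a compact subset of $I$, and $V=\sum_k\int\ell(F_k')$.

In both, $V$ is admissible. With $a(n)=a(\nabla F(x),n)$ and $z=n\cdot\nabla V(x)$, we have

$$\sum_na(n)(e^z-1)=0.\tag{5}$$

For $\kappa=0$, this follows by summing over coordinates. For $\kappa>0$, it follows by multiplying the identities $Ee^{\ell(u_k)K_k}=1$, where $u=\nabla F(x)$ and the $K_k$ are the independent coordinate jumps.

The rates are continuous in $u$, and on bounded sets of $u$ they are at most $C_Me^{-M|n|}$ for every $M$. Together with the positivity noted above, this gives (A1) and (A2). Also, $q^\dagger(x,n)\to a(n)e^z$ and $q^*(x,n)\to a(-n)e^{-z}$, uniformly in $x$ and with an exponentially decaying dominating bound. So (5) gives (A3). By (5) again, the two drifts in (A4) converge to

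$$-\sum_na(n)(e^z-1-z)\qquad\text{and}\qquad-\sum_na(n)(ze^z-e^z+1).$$

Both brackets are positive for $z\ne0$, and keeping only the terms $n=e_k$ gives (A4).

Situation 1 now proves faithfulness. If instead $\ell$ is not linear, there are $u_1>0>u_2$ in $I$ for which the positive numbers $c_i=\ell(u_i)/u_i$ differ. Let $F_1'$ take, from left to right, the values

- $u_2$ on a half-line,
- $u_1$ on an interval of length $A/(u_1\sqrt{c_1})$,
- $u_2$ on an interval of length $A/(|u_2|\sqrt{c_2})$,
- $u_1$ on a half-line,

joined by linear ramps of length 1. Then $F_1$ has two local minima. From the left one to the right one, $F_1$ and $\int\ell(F_1')$ change by

$$A(c_1^{-1/2}-c_2^{-1/2})+O(1)\qquad\text{and}\qquad A(c_1^{1/2}-c_2^{1/2})+O(1).\tag{6}$$

For large $A$, these changes are large and have opposite signs. For $k\ge2$, take $F_k=\epsilon\sqrt{1+x_k^2}$ with $[-\epsilon,\epsilon]\subset I$. By situation 2, $\pi_\Delta$ concentrates at the unique minimizer of $V$. There $F>\min F+M$ once $A$ is large. ∎

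**Proof of Theorem 2.** Since $E(u+\xi)_+-E(u+\xi)_-=u$, the condition $\ell(u)=\beta u$ on $\mathbb R$ is equivalent to

$$E(u+\xi)_-=\frac{u}{e^{\beta u}-1}\qquad(u\ne0).\tag{7}$$

The second distributional derivative of the left side is the law of $-\xi$, so at most one law satisfies (7). Using $S(t+s)-S(t)=(e^s-1)S(t)(1-S(t+s))$, we find

$$E(L_1-L_2-s)_+=\int S(t)\big(1-S(t+s)\big)\,dt=\frac{s}{e^s-1}.$$

By the symmetry of the logistic law, $(L_1+L_2)/\beta$ satisfies (7). Lemma 2 completes the proof. ∎

**Proof of Theorem 4.** Let $K=Q(-\kappa(u+\xi))$. For $\beta>0$, the condition $\ell(u)=\beta u$ says that $Ee^{\beta uK}=1$. For $\xi=\eta_b/\kappa$, summing (1) over $n$ gives this identity with $\beta=b\kappa$. For bounded noise, $I\ne\mathbb R$, so $\ell$ is not linear.

Suppose the identity held for $\xi\sim N(0,\sigma^2)$. Put

$$\gamma(u)=\log Ee^{-\beta u\kappa(u+\xi)}=\beta\kappa u^2(\beta\kappa\sigma^2/2-1).$$

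Rounding moves its argument by less than 1, so $|\gamma(u)|\le\beta|u|$ for all $u$. This forces $\gamma\equiv0$. But rounding is unbiased and almost surely non-degenerate. Strict Jensen's inequality then gives $Ee^{\beta uK}>e^{\gamma(u)}=1$ for $u\ne0$, a contradiction. Lemma 2 now gives all three claims. ∎

## D Proof of Theorem 3

Consider an edge $x^-,x^+$ of the cube in direction $k$. At both ends, $\partial_kF$ equals $u=(F(x^+)-F(x^-))/2$. The rate from $x^-$ to $x^+$ is $E(u+\xi)_-$, and the reverse rate is $E(u+\xi)_+$. For the logistic sum their ratio is $e^{-\beta u}$, which is detailed balance for $e^{-\beta F/2}$.

For any other law, take $u_i,c_i$ as in Lemma 2. Let $N_i=\lfloor A/(|u_i|\sqrt{c_i})\rfloor$ and $d=N_1+N_2$. Let $z_j$ be the vertex whose first $j$ coordinates are $+1$ and whose others are $-1$. Then $z_0,\dots,z_d$ is an induced path. Define $F$ on it with slope $u_1$ on the first $N_1$ edges and slope $u_2$ on the rest.

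The chain restricted to this path has a stationary law that decays geometrically from each end toward $z_{N_1}$, at rates independent of $A$. As in (6), the end with the higher loss has the larger weight, by a factor exponential in $A$, and its excess loss is of order $A$. For large $A$, this law therefore gives mass at least $1-\varepsilon/2$ to vertices with excess loss at least $M$.

Off the path, set $F=\lambda\cdot\operatorname{dist}(\cdot,\text{path})$, using Hamming distance, and let $\lambda\to\infty$. Rates that increase the distance tend to 0, and rates that decrease it tend to ∞. In stationarity, the fluxes between consecutive distance levels balance. So the mass off the path tends to 0, as do the fluxes into and out of the path. Every limit of stationary distributions is thus the stationary law of the path chain, and a large $\lambda$ proves the claim. ∎

## E Proof of Theorem 5

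For existence, use the double well of Lemma 2 with $u|u|$ in place of $\ell(u)$ and with $u_1\ne|u_2|$.

Let $\psi(z)=E(z+X)_+$ with $X\sim N(0,1)$. The birth–death chain has

$$\frac{\pi_\Delta(x+\Delta)}{\pi_\Delta(x)}=\frac{\psi(-F'(x)/\sigma)}{\psi(F'(x+\Delta)/\sigma)}.\tag{8}$$

Admissibility makes both tails geometric, so $\pi_\Delta$ exists for all $\sigma$ and Δ.

**(a)** By situation 2 of Lemma 2, Lemma 1 applies to $V=\int\ell(F')$, which has the same critical points as $F$. As $\sigma\to\infty$, $\sigma\ell(u)\to\sqrt{2\pi}\,u$ uniformly on bounded sets. Comparing the finitely many critical values shows that $x^\star$ is the unique minimizer of $V$ for large $\sigma$. Since $F$ and $V$ both grow linearly, Lemma 1 gives the claim.

**(b)** Gaussian tail estimates give $\log\psi(z)=-z_-^2/2+O(\log(2+|z|))$. Summing the logarithms of (8), we obtain, uniformly for grid points $x,y$ in a bounded set,

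$$2\sigma^2\Delta\log\frac{\pi_\Delta(x)}{\pi_\Delta(y)}=R(y)-R(x)+O\big(\Delta+\sigma^2\log(2+1/\sigma)\big).$$

Take $y$ nearest to a global minimizer of $R$. For small $\sigma_0$ and $\Delta_0$, we get $\pi_\Delta(x)\le e^{-c/(\sigma^2\Delta)}$ throughout a fixed neighborhood of $x^\star$. After decreasing $\Delta_0$, this neighborhood has mass at most $\frac12$. Outside it, $F-\min F\ge c$.

**(c)** By (b), we may assume $\sigma\ge\sigma_0$. In the window $|x-x^\star|\le2\sqrt\Delta$, the logarithm of (8) is $O(\sqrt\Delta)$, uniformly in such $\sigma$. The window has $O(\Delta^{-1/2})$ grid points, so $\pi_\Delta$ varies across it by a bounded factor. Hence the set $\{|x-x^\star|\ge\sqrt\Delta\}$ has mass at least $c$. On this set, $F-\min F\ge c\Delta$. ∎

## F Proof of Theorem 6

Put $\beta=\Delta/T$. Then $b=\beta/\kappa\ge\beta\ge1$, $\beta\Delta\to0$ and $\beta^2/B\to0$. With $r$ as in (2), the rates are

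$$q(x,n)=E\,a(g_B(x),n),\qquad a(u,n)=\kappa^{-1}\prod_kr(n_k+\kappa u_k).$$

Theorem 1 gives $a(u,n)=e^{-\beta u\cdot n}a(u,-n)$. We need three more estimates, uniform over $|u|\le G$ and $n\ne0$.

*Sensitivity.* The mean $\mu(x)=ED_x$ is increasing, and it equals $x$ on $\frac12\mathbb Z$ by symmetry. So $|(\log Z)'|=b|\mu(x)-x|\le b/2$. By (2),

$$|(\log r)'(x)+bx/2|\le b/2,\qquad\text{and hence}\qquad|\nabla_u\log a(u,n)|\le C\beta|n|.\tag{9}$$

*Upper bound.* Let $v=\kappa u_k$ and $K=Q(-v-\eta_b)$. By (1) and $EK=-v$,

$$|v|=E\big[|K|\tanh(b|vK|/2)\big]\ge\tanh(b|v|/2)\,P(K\ne0).$$

Since $\coth z\le1+1/z$, we get $P(K\ne0)\le\kappa(|u_k|+2/\beta)$. The case $v=0$ follows by continuity.

Let $N=\lceil2G+2\rceil$. By (9), $\log r(v+y)$ decreases outward at rate at least $b|y|/4$ when $|y|\ge N$. So $r(v+j)\le P(K\ne0)\,e^{-b(j^2-N^2)_+/8}$ for every integer $j\ne0$. Using the bound on $P(K\neq0)$ in one nonzero coordinate, and the bound 1 in the others,

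$$a(u,n)\le(|u|+2/\beta)\,e^{-\beta(|n|^2-dN^2)_+/8}\le Ce^{-|n|^2/8}.\tag{10}$$

*Lower bound.* For $|x|\le\frac12$,

$$1/\rho(x)=\sum_je^{bjx-bj^2/2}\le\sum_je^{-|j|(|j|-1)/2}\le C.$$

Since $(\log\rho)'=-b\mu$, it follows that $\rho\ge c$ on $|x|\le\frac12+\frac1b$. From $r=\rho*\rho$ we get $r(0)\ge c$ and $r(\pm1)\ge c/b$. Thus $a(0,\pm e_k)\ge c/\beta$, and (9) gives

$$a(u,\pm e_k)\ge e^{-C\beta}.\tag{11}$$

**Proof of (a).** We apply Lemma 1 with $V=F-\min F$. Averaging (11) gives (A1). Averaging (10) gives the conditions on $q$ in (A2), with $T\log\sum_{|\Delta n|\ge\varepsilon}q\le-c\varepsilon^2/\Delta$.

Write $\approx$ for equality up to $o(1)e^{-|n|^2/16}$, uniformly in $x$ and $n$. Let $\delta=g_B(x)-\nabla F(x)$, so that $E|\delta|\le G/\sqrt B=o(1/\beta)$. By (9) and (10),

$$q(x,n)\approx a(\nabla F(x),n).$$

Detailed balance and Taylor's formula give

$$q^\dagger(x,n)=E[a(g_B,-n)\,Y],\qquad Y=\exp\big(-\beta n\cdot\delta+O(\beta\Delta|n|^2)\big).$$

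Hoeffding's lemma gives $Ee^{tn\cdot\delta}\le e^{t^2G^2|n|^2/2B}$. So there is $\epsilon\to0$ with $EY^2\le e^{\epsilon|n|^2}$ and, by Jensen's inequality, $EY\ge e^{-\epsilon|n|^2}$. Hence $E(Y-1)^2\le3\epsilon|n|^2e^{\epsilon|n|^2}$. With (10), this yields

$$q^\dagger(x,n)\approx q(x,-n)\approx a(\nabla F(x),-n).$$

Using (9), (10) and $\beta\Delta\to0$ once more,

$$q^*(x,n)\approx a(\nabla F(x+\Delta n),n)\approx a(\nabla F(x),n).$$

These relations give (A3) and the rest of (A2). They also show that $\sum nq$ and $\sum nq^*$ both equal $-\nabla F+o(1)$, which gives (A4). Lemma 1 proves (a).

**Proof of (b).** If no constant worked, choosing violating parameters for $A=1,2,\dots$ would produce a sequence as in (a). It therefore suffices to show that $E_\pi V=O(T)$ along every such sequence.

By Lemma 1, $V$ is $\pi$-integrable. The total rates are bounded, so $E_\pi\mathcal LV=0$. By (10) and $E|g_B|\le|\nabla F|+o(1/\beta)$,

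$$\mathcal LV\le-\Delta|\nabla F|^2+C\Delta^2\sum_n|n|^2q\le-\Delta|\nabla F|^2+C\Delta^2\big(|\nabla F|+1/\beta\big).$$

Taking expectations and applying Young's inequality gives $E_\pi|\nabla F|^2\le C(\Delta^2+T)\le CT$.

The Hessian assumption gives $V\le C|\nabla F|^2$ on $\{V\le\varepsilon\}$ for some $\varepsilon>0$. The remaining contribution to $E_\pi V$ is at most $e^{-c/T}$ by Lemma 1. Hence $E_\pi V=O(T)$. ∎
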